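# A Multicalibrated Judge Can Be Consistent but Not Transitive: The Cost of Constraints in LLM-as-a-Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration corrects the group-wise biases of an LLM judge. A judge is also expected to be consistent: swapping or padding the responses should not sway it, and its verdicts should fit together into rankings. We determine which such requirements can be combined with multicalibration, and how many human labels this takes. Suppose that human preferences lie in a set $\mathcal A$, the judge must lie in a set $\mathcal F$, and the distribution of comparisons is known. With $n$ labels and $N$ bias tests, we find a deterministic judge in $\mathcal F$ with expected error $d+O(\sqrt{\log^3 n\,\log(2N)/n})$, where $d$ is the largest distance from the convex hull of $\mathcal A$ to $\mathcal F$. The tests may depend on the entire judge. For every requirement imposed prompt by prompt, the term $d$ is exact, and in the worst case the second term is optimal up to $\log^{3/2}n$. Thus, convex requirements that humans satisfy are essentially free. Transitivity is not: it can force a bias close to $1/2$ for any number of labels, even when humans are perfectly transitive. The main tool is a mechanism that answers arbitrarily many adaptive queries from one set of labels with average error $\tilde O(n^{-1/2})$.

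## 1 Introduction

Barbera et al. (2026) model the position, verbosity and family biases of a pairwise LLM judge as miscalibration on groups. They show that a multicalibrated judge (Hébert-Johnson et al., 2018) has small bias and, under a margin condition, better accuracy. Their guarantees take multicalibration in the population as a premise. Among the issues they leave open are counterfactual notions of bias, pointwise and ranking-based evaluation, and rare groups under finite data.

The first two issues raise the same question. Swap consistency, insensitivity to padding and transitivity all tie together the judge's scores on *different* inputs. Can a judge obey such a constraint and also be multicalibrated? If humans obey it, their true preference probabilities do both. However, these probabilities cannot be learned when most prompts receive no label, which is the situation in which a judge is needed.

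A second difficulty is the cost in labels. Constraints make every correction global, and so does using the judge to select responses. Boosting handles global corrections, but error $\alpha$ then takes about $\alpha^{-2}$ adaptive rounds (Dwork et al., 2021). This costs $\tilde O(\alpha^{-4})$ labels with fresh samples, and $\tilde O(\alpha^{-3})$ with adaptive data analysis (Bassily et al., 2016; Haghtalab et al., 2023). Noarov and Roth (2026) reach the optimal $\tilde O(\alpha^{-2})$ for unconstrained predictors and bounded tests that see one input and its score. We reach this rate with constraints and with arbitrary dependence on the judge, provided the distribution of comparisons is known.

**Our contributions.**

- (i) We give a mechanism for reusing human labels whose average error is within a polylogarithmic factor of the non-adaptive error, however many queries are asked (Theorem 1).
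- (ii) We use it to multicalibrate a judge under any convex requirement with $\tilde O(\alpha^{-2}\log N)$ labels. The error scales with the square root of the group's size (Theorem 2).
- (iii) We find the exact price of every non-convex prompt-wise requirement (Theorem 3).
- (iv) We deduce that distributions over rankings can be multicalibrated, that transitive judges in general cannot, and that a judge can stay unbiased on the responses it selects (Section 4).

## 2 Preliminaries

**Pairwise judges.** A comparison $X$ consists of a prompt and two responses, and $Y=1$ means that the human prefers the first. Comparisons come from a known distribution $P$ on a finite set $\mathcal X$, such as a pool of unlabeled comparisons. No upper bound on the error will depend on $|\mathcal X|$. The function $\eta(x)=\mathbb P(Y=1\mid X=x)$ is unknown, and we observe $n\ge2$ independent copies of $(X,Y)$. A judge is a function $f:\mathcal X\to[0,1]$, and $f_0$ is the base judge. We write $\langle u,v\rangle=\mathbb E[u(X)v(X)]$ and $\|u\|^2=\langle u,u\rangle$.

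**Bias tests.** A *test* $h$ is any rule that assigns a function $h(f):\mathcal X\to\mathbb R$ to each judge $f$.

**Definition 1 (Multicalibration error).** For tests $h_1,\dots,h_N$, with the convention $0/0=0$,
$$\operatorname{err}(f)=\max_{j\le N}\frac{|\langle \eta-f,\,h_j(f)\rangle|}{\|h_j(f)\|}.$$

A group $g$ and a confidence band $I$ give the test $g\cdot\mathbb 1\{f\in I\}$. For this test,
$$\bigl|\mathbb E[\,Y-f(X)\mid g(X)=1,\ f(X)\in I\,]\bigr|\le\frac{\operatorname{err}(f)}{\sqrt{P(g=1,\ f\in I)}}.$$
The left side, maximized over bands, is the per-group bias of Barbera et al. Tests can also describe groups that depend on scores at other inputs, such as the winners of a tournament run by $f$.

**Consistency requirements.** A requirement is a pair of nonempty compact sets $\mathcal A,\mathcal F\subseteq[0,1]^{\mathcal X}$. We assume $\eta\in\mathcal A$ and must output $f\in\mathcal F$.

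**Definition 2 (Convexity gap).**
$$d(\mathcal A,\mathcal F)=\max_{p\in\operatorname{conv}\mathcal A}\ \min_{f\in\mathcal F}\|p-f\|.$$

*Example (Counterfactual requirements).* Swap consistency asks for $f(x)+f(x')=1$ when $x'$ swaps the responses of $x$. Style invariance asks for $f(x')=f(x)$ when $x'$ reformats them. Resistance to padding asks for $f(x')\le f(x)$ when $x'$ pads the first response. Any combination of these is convex, so its gap is zero if humans satisfy it.

A requirement is *prompt-wise* if it has the following form. There are $M$ equally likely prompts, and $\mathcal X=[M]\times\mathcal Z$. Given the prompt, the comparison $z\in\mathcal Z$ is drawn from a *design* $w$ of full support. Finally, $\mathcal A=A^M$ and $\mathcal F=F^M$ for some $A,F\subseteq[0,1]^{\mathcal Z}$. The gap then equals $d(A,F)$, computed in the norm $\|\cdot\|_w$ of $L^2(w)$, for every $M$.

## 3 Consistent Multicalibrated Judges

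We study this task.

> **Given:** the distribution $P$, a requirement $(\mathcal A,\mathcal F)$, a list of $N$ tests and $n$ human labels.
>
> **Do:** output one deterministic judge $f^\star\in\mathcal F$ with $\operatorname{err}(f^\star)$ as small as possible.

There are three steps. **First**, the tests change whenever the judge does, so the labels must survive many adaptive uses (Section 3.1). **Second**, the corrections must respect the requirement (Section 3.2). **Third**, we must show that the remaining error is unavoidable (Section 3.3).

### 3.1 Reusing Human Labels

Take independent labeled folds $S_0,\dots,S_{L-1}$ of size $m$, and write $\hat S_k(u)=\frac1m\sum_{(x,y)\in S_k}y\,u(x)$. Set
$$b=\ln(4N),\qquad \varepsilon=\sqrt{b/m}.$$
Assume $\varepsilon\le1$ and $2^L\ge\varepsilon^{-2}$, and fix any number of rounds $T\ge2\varepsilon^{-2}$.

In round $t$, an analyst submits a nonempty set $H_t$ of at most $2N$ functions, closed under negation. Each $h\in H_t$ satisfies $\|h\|\le1$ and $|h|\le1/\varepsilon$. The set may depend on $\eta$, on private coins and on everything published so far. The analyst has no other access to the folds.

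**The mechanism.** It stores functions $c_0,\dots,c_{L-1}$ on $\mathcal X$, initially zero. Their current values define masks and linear functionals
$$a_k(x)=\mathbb 1\{|c_j(x)|<40\text{ for all }j\ge k\},$$
$$r_k(h)=\hat S_k(a_kh)-\hat S_{k-1}(a_{k-1}h)-\langle c_k,a_kh\rangle,$$
where $a_{-1}=0$ and $\hat S_{-1}=0$. Round $t$ proceeds as follows.

1. Publish the estimate $s_t=\sum_ka_kc_k$ and receive $H_t$.
2. Independently draw a level $J_t$, with $\mathbb P(J_t=k)=2^{-k}/(\varepsilon^2T)$ for $0\le k<L$. With the remaining probability, do nothing.
3. If $J_t=k$, choose $g_t\in H_t$ maximizing $r_k$, and replace $c_k$ by $c_k+\varepsilon a_kg_t$.

Here and below, ties are broken by a fixed rule.

**Theorem 1 (Reusable labels).** *For every analyst,*
$$\frac1T\sum_{t=1}^T\mathbb E\max_{h\in H_t}|\langle\eta-s_t,h\rangle|\le(308L+5)\,\varepsilon.$$

*Proof.* See Appendix A.1.

Level 0 fits the first fold, and the analyst may overfit that fold badly. Level $k$ learns the *difference* between folds $k$ and $k-1$. The amount it has to learn is proportional to the number of times these two folds are read. Each level therefore keeps its average error at $O(\varepsilon)$ with half as many updates as the level before. The differences telescope to the last fold, which is read at most twice in expectation and so remains accurate. The masks keep the functions bounded on rare groups.

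### 3.2 Bias Guarantees under Consistency Requirements

Accuracy on an average round suffices for boosting. Let $\Pi$ map a function to a nearest point of $\operatorname{conv}\mathcal A$. Let $\rho$ be any *rounding map* from $\operatorname{conv}\mathcal A$ to judges.

Set $L=\lceil\log_2n\rceil$ and split the labels into $L+1$ folds of size $m=\lfloor n/(L+1)\rfloor$. Give the first $L$ folds to the mechanism. Starting from $p_1=\Pi(f_0)$, run $T=\lceil2\varepsilon^{-2}\rceil$ rounds:

1. Divide each $h_j(\rho(p_t))$ by its norm, replacing it by zero if the norm is zero. Set the result to zero wherever it exceeds $1/\varepsilon$ in absolute value. Submit these functions and their negations as $H_t$.
2. Choose $u_t\in H_t$ maximizing $\langle s_t-p_t,\cdot\rangle$, and set $p_{t+1}=\Pi(p_t+\varepsilon u_t)$.

Let $p^\star$ be the iterate $p_t$, $t\le T$, that minimizes $\max_{h\in H_t}[\hat S_L(h)-\langle p_t,h\rangle]$. Output $f^\star=\rho(p^\star)$. If $m<b$, simply take $p^\star=p_1$.

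**Theorem 2 (Consistent multicalibration).** *Let $\alpha=1300\sqrt{L^3\ln(4N)/n}$. For every $\eta\in\mathcal A$, every rounding map and all tests,*
$$\mathbb E\max_{j\le N}\frac{|\langle\eta-p^\star,h_j(f^\star)\rangle|}{\|h_j(f^\star)\|}\le\alpha.\tag{1}$$
*In particular, if $\rho$ returns a nearest point of $\mathcal F$, then $f^\star\in\mathcal F$ and*
$$\mathbb E\operatorname{err}(f^\star)\le d(\mathcal A,\mathcal F)+\alpha.$$
*The algorithm calls $\Pi$, $\rho$ and each test $O(n)$ times. Its other operations number $\operatorname{poly}(n,N,|\mathcal X|)$.*

*Proof.* See Appendix A.2.

The bound contains no measure of the complexity of $\mathcal A$, $\mathcal F$ or the individual tests. When the gap is zero, removing $N$ biases takes as many labels as measuring $N$ biases of a fixed judge, up to a polylogarithmic factor.

### 3.3 The Price of Non-Convexity

Both terms of Theorem 2 are necessary.

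**Theorem 3 (Tightness).** *Fix a design $w$ and nonempty compact sets $A,F\subseteq[0,1]^{\mathcal Z}$.*

*(a) For every $n$ and $\delta>0$, there are a number of prompts $M$ and a single test with the following property. Every algorithm with output in $F^M$ has, for some $\eta\in A^M$,*
$$\mathbb E\operatorname{err}(f)\ge d(A,F)-\delta.$$

*(b) Suppose that $A$ is convex with diameter $D$. For every $n$ and $N\ge2$, there are at most $N$ tests on $M=\lfloor\log_2N\rfloor$ prompts such that every algorithm has, for some $\eta\in A^M$,*
$$\mathbb E\operatorname{err}(f)\ge\tfrac D{16}\min\{1,\sqrt{M/n}\}.$$

*Proof.* See Appendix A.3.

Taking $A=F$ gives a characterization. *A prompt-wise property of human preferences can be imposed on a multicalibrated judge, for all tests and with a label budget independent of the number of prompts, if and only if the property is convex.*

The next result shows which part of $P$ must be known.

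**Proposition 1 (The design must be known, the prompt distribution need not be).**

*(a) Let prompts come from an unknown distribution, with a known design $w$ and requirement $(A,F)$. Suppose that $|h_j(f)|\le1$, and that $h_j(f)(q,\cdot)$ depends only on $q$ and $f(q,\cdot)$. Then $n$ labels on a pool of $O(n^5\log(2Nn))$ sampled prompts yield a judge that lies in $F$ on every prompt and satisfies*
$$\mathbb E\max_j\frac{|\langle\eta-f^\star,h_j(f^\star)\rangle|}{\|h_j(f^\star)\|+2/n}\le d(A,F)+\alpha+\frac2n.$$

*(b) Suppose that the design is unknown and may vary with the prompt. Then there are an invariance requirement with $A=F$ and a single test for which any algorithm using $n$ draws has worst-case expected error at least $\frac14(1-n/M)$.*

*Proof.* See Appendix A.4.

## 4 Consequences for LLM Evaluation

We apply these results to three questions.

- **Q1.** Can an unbiased judge rank the responses?
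- **Q2.** Can it remain unbiased on the responses that it selects?
- **Q3.** Does it keep the predictive performance of the base judge?

**Q1: Distributions over rankings can be multicalibrated, but a single ranking cannot.** Give each prompt $K\ge3$ responses, numbered by increasing length. Let $w$ be uniform on the pairs $(i,j)$ with $i>j$, and put $f(q,j,i)=1-f(q,i,j)$. Let $A$ consist of the $0/1$ vectors induced by rankings, so humans are deterministic and transitive.

Call $f$ *transitive* if each prompt has a ranking such that $f(q,i,j)\ge\frac12$ whenever $i$ is ranked above $j$. This includes every judge that prefers the response with the higher pointwise score.

**Corollary 1 (Rankings).**

*(a) For any tests, one can learn a judge induced by a distribution over rankings at each prompt, with $\mathbb E\operatorname{err}(f^\star)\le\alpha$ for every $K$.*

*(b) For every $n$ and $\delta>0$ there is an $M$ such that every algorithm with transitive output fails on some $\eta\in A^M$, as follows. With probability at least $1-\delta$, one of the events*
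$$E_1=\{i=j+1,\ f\le\tfrac12\},\qquad E_2=\{(i,j)=(K,1),\ f\ge\tfrac12\}$$
*has mass at least $\frac1{K(K-1)}$ and conditional bias at least $\frac12-\frac1K-\delta$.*

*(c) Suppose that every test has the form $u(q,i)-u(q,j)$, where $u$ may depend on the judge. Then one can learn a Bradley–Terry judge with $\mathbb E\operatorname{err}(f^\star)\le\alpha+1/n$.*

*Proof.* See Appendix A.5.

Part (b) uses only two verbosity groups, "slightly longer" and "much longer". As $K$ grows, its bound approaches $\frac12$, a bias that the constant judge $f\equiv\frac12$ never exceeds. Cycles in a judge's verdicts can therefore be a necessary consequence of calibration. By part (c), pointwise reward models can still be corrected for attributes of single responses.

**Q2: Selection bias can be controlled at the same rate.** Consider any procedure that turns a judge $f$ into a distribution $P^f$ on the support of $P$. It may run a tournament, or train a policy against $f$. Include its density $P^f/P$ as a test. Definition 1 then gives
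$$\bigl|\mathbb E_{P^{f^\star}}[\eta]-\mathbb E_{P^{f^\star}}[f^\star]\bigr|\le\operatorname{err}(f^\star)\sqrt{1+\chi^2(P^{f^\star}\|P)}.$$
The left side is the difference between the human win rate and the win rate that the judge reports.

For example, let $P$ be uniform on ordered pairs of distinct responses. Suppose that the procedure picks one of $K$ responses per prompt and compares it with a uniformly chosen other one. The square root equals $\sqrt K$. Hence, when the gap is zero, $\tilde O(K\log N/\gamma^2)$ labels give expected error $\gamma$ for $N$ such procedures simultaneously.

**Q3: The performance guarantee holds with finite data.** Add the tests $f-f_0$ and $\mathbb 1\{f\ge\frac12\}-\mathbb 1\{f_0\ge\frac12\}$. Let $C$ be the set where the decisions of $f^\star$ and $f_0$ differ.

**Corollary 2 (Performance).**
$$\|\eta-f^\star\|^2\le\|\eta-f_0\|^2+\operatorname{err}(f^\star)^2,$$
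$$\operatorname{Acc}(f^\star)-\operatorname{Acc}(f_0)\ge\langle|2f^\star-1|,\mathbb 1_C\rangle-2\operatorname{err}(f^\star)\sqrt{P(C)}.$$

*Proof.* See Appendix A.5.

The second inequality is the accuracy bound of Barbera et al. in our normalization. Theorem 2 supplies its premise from $n$ labels, for a judge that also meets the requirement.

## 5 Related Work

**LLM judges and rankings.** Our starting point is Barbera et al. (2026). Intransitivity of LLM preferences has been documented by Xu et al. (2025) and by Chawla et al. (2026), who model it with several latent orderings. Halpern et al. (2025) fit distributions over reward functions to represent disagreement between annotators. Corollary 1(b) uses Condorcet's cycle, but it needs no such disagreement: the cycle comes from the learner's uncertainty about unlabeled prompts. The literature on testing experts has also found that non-convex restrictions can defeat an uninformed forecaster (Olszewski and Sandroni, 2009).

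**Multicalibration.** Tests that depend on the whole predictor, and boosting against them, are due to Dwork et al. (2021). Their oracle-access distinguishers are a special case of our tests. To our knowledge, $\tilde O(\alpha^{-3})$ was the best available label bound for such tests.

The closest result is that of Noarov and Roth (2026), which needs no knowledge of $P$ but covers neither these tests nor constraints. Proposition 1(b) shows that constraints make some knowledge of $P$ necessary. Lu et al. (2026) also learn a score against tests of its rounded version. The $\alpha^{-3}$ lower bound of Collina et al. (2026) sums errors over prediction values, which corresponds to $\log N\approx1/\alpha$ here. Our outer loop is projected gradient descent (Zinkevich, 2003).

**Adaptive data analysis.** For unknown distributions on large domains, answering $T$ adaptive queries requires on the order of $\sqrt T$ samples (Steinke and Ullman, 2015). Huh (2026) also exploits a known marginal to answer adaptive queries efficiently. Theorem 1 gains its rate by asking only for accuracy on average over rounds. It borrows the public estimate of Hardt and Rothblum (2010), the description-length argument of Dwork et al. (2015), and the telescoping of multilevel Monte Carlo (Giles, 2008).

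## 6 Conclusion

The convexity gap determines how well a consistency requirement can be combined with multicalibration. When the gap is zero, the number of labels is nearly that of a non-adaptive evaluation, even for groups created by the judge's own choices. When it is positive, no fixed number of labels closes it.

**Limitations and future work.** Our bounds hold in expectation, have large constants, and leave a factor $\log^{3/2}n$ open. We report no experiments. Only the listed tests are controlled, and our normalization does not exploit the smaller variance of scores near 0 or 1. The algorithm needs projections onto $\operatorname{conv}\mathcal A$, which are computationally hard for rankings of many responses. Finally, the lower bounds are worst-case, and the bias forced by transitivity on real preference data remains to be measured.

## References

- Barbera, Stradiotti, Cascioli, Perini, Tax, Haimovich, Davis, Passerini and Pugnana (2026). A CaLLM judge is a better judge: Mitigating bias in LLM-as-a-judge. arXiv:2610.18108.
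- Bassily, Nissim, Smith, Steinke, Stemmer and Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Chawla, Thompson and Young (2026). Multiple latent orderings better predict language model preferences. arXiv:2609.22170.
- Collina, Lu, Noarov and Roth (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Dwork, Kim, Reingold, Rothblum and Yona (2021). Outcome indistinguishability. *STOC*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Haghtalab, Jordan and Zhao (2023). A unifying perspective on multi-calibration: Game dynamics for multi-objective learning. *NeurIPS*.
- Halpern, Micha, Procaccia and Shapira (2025). Pairwise calibrated rewards for pluralistic alignment. arXiv preprint.
- Hardt and Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
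- Hébert-Johnson, Kim, Reingold and Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Huh (2026). Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732.
- Lu, Noarov and Roth (2026). Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.
- Noarov and Roth (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- Olszewski and Sandroni (2009). Strategic manipulation of empirical tests. *Mathematics of Operations Research*.
- Steinke and Ullman (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.
- Xu, Ruis, Rocktäschel and Kirk (2025). Investigating non-transitivity in LLM-as-a-judge. *ICML*.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proofs

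### A.1 Proof of Theorem 1

We use one standard maximal inequality.

**Lemma 1.** *Let $S$ be a fold of size $m$, let $\lambda>0$, and let $\mathcal U$ be a fixed finite family of functions with $|u|\le1/\lambda$. Then*
$$\mathbb E\max_{u\in\mathcal U}\bigl[\hat S(u)-\langle\eta,u\rangle-\lambda\|u\|^2\bigr]\le\frac{\ln|\mathcal U|}{\lambda m}.$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\lambda Yu(X)}\le\exp(\lambda\langle\eta,u\rangle+\lambda^2\|u\|^2)$. The bracket $Z_u$ therefore satisfies $\mathbb Ee^{\lambda mZ_u}\le1$. Jensen's inequality gives $\exp(\lambda m\,\mathbb E\max_uZ_u)\le|\mathcal U|$. ∎

A subscript $t$ denotes a value before the update of round $t$. Define
$$R_{k,t}=\max_{h\in H_t}r_{k,t}(h),\qquad T_k=|\{t:J_t=k\}|,\qquad T_L=0.$$
Since $H_t$ is closed under negation, $R_{k,t}\ge0$. Also, $\varepsilon^2\,\mathbb ET_k=2^{-k}$ for $k<L$. Let
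$$\bar c_k=\varepsilon\sum_{t:J_t=k}a_{k,t}\,g_t,\qquad c'_k=\varepsilon\sum_{t:J_t=k}a_{k-1,t}\,g_t.$$
Thus $\bar c_k$ is the final value of $c_k$. Put $O_k=\{x:|\bar c_k(x)|\ge40\}$ and $O_{-1}=\mathcal X$. Let $q_k=\mathbb E\,P(O_k)$.

**Step 1: the masks.** An update changes $c_k(x)$ by at most 1. Once $|c_k(x)|\ge40$, we have $a_k(x)=0$, and $c_k(x)$ never changes again. Hence $|c_k|\le41$ at all times, and every mask is nonincreasing in time.

Fix $x$. The rounds with $a_{k-1,t}(x)=1$ form an initial segment, on which $a_{k,t}(x)=1$ as well. So $c'_k(x)$ is the value of $c_k(x)$ at the end of that segment, and $|c'_k|\le41$. If $x\notin O_{k-1}$, the two masks agree at $x$ in every round, so $c'_k(x)=\bar c_k(x)$. It follows that
$$\begin{aligned}\langle\eta,\bar c_k-c'_k\rangle&\le82\,P(O_{k-1}),\\ \|c'_k\|^2&\le\|\bar c_k\|^2+41^2P(O_{k-1}),\\ \|\bar c_k\|^2&\ge1600\,P(O_k).\end{aligned}\tag{2}$$

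**Step 2: progress at one level.** A level-$k$ update increases $\|c_k\|^2$ by at most $2\varepsilon\langle c_{k,t},a_{k,t}g_t\rangle+\varepsilon^2$. In such a round $R_{k,t}=r_{k,t}(g_t)$. Summing over these rounds gives
$$\varepsilon\sum_{t:J_t=k}R_{k,t}\le\hat S_k(\bar c_k)-\hat S_{k-1}(c'_k)-\tfrac12\|\bar c_k\|^2+\tfrac12\varepsilon^2T_k.\tag{3}$$

**Step 3: counting runs.** Fix a fold $S_i$. Condition on $J_1,\dots,J_T$, the analyst's coins and all other folds. This does not change the law of $S_i$.

The mechanism reads $S_i$ only in rounds of level $i$ or $i+1$, and each such round selects one of at most $2N$ functions. Every other round is determined by the past and by the conditioning. Hence, as $S_i$ varies, the entire run takes at most $(2N)^{T_i+T_{i+1}}$ values.

Apply Lemma 1 with $\lambda=1/41$ to the possible values of $\bar c_k$, using fold $k$. Apply it again to the possible values of $-c'_k$, using fold $k-1$. Removing the conditioning yields
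$$\mathbb E\,\hat S_k(\bar c_k)\le\mathbb E\bigl[\langle\eta,\bar c_k\rangle+\tfrac1{41}\|\bar c_k\|^2\bigr]+41\cdot\tfrac32\cdot2^{-k},$$
$$-\mathbb E\,\hat S_{k-1}(c'_k)\le\mathbb E\bigl[-\langle\eta,c'_k\rangle+\tfrac1{41}\|c'_k\|^2\bigr]+41\cdot3\cdot2^{-k}.$$
For $k=0$ the second inequality is trivial, because $c'_0=0$.

**Step 4: induction over levels.** Substitute these bounds into (3) and use (2). Since $(\frac12-\frac2{41})\cdot1600\ge721$,
$$\varepsilon\,\mathbb E\sum_{t:J_t=k}R_{k,t}+721\,q_k\le123\,q_{k-1}+185\cdot2^{-k}.$$
If $q_{k-1}\le2^{-k}$, the right side is at most $308\cdot2^{-k}$, and therefore $q_k\le2^{-k-1}$. As $q_{-1}=1$, both conclusions hold for all $0\le k<L$.

The draw $J_t$ is independent of $R_{k,t}$, so
$$\mathbb E\sum_{t:J_t=k}R_{k,t}=\frac{2^{-k}}{\varepsilon^2T}\sum_{t=1}^T\mathbb ER_{k,t}.$$
We conclude that
$$\frac1T\sum_{t=1}^T\mathbb ER_{k,t}\le308\,\varepsilon,\qquad q_{L-1}\le2^{-L}\le\varepsilon^2.\tag{4}$$

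**Step 5: telescoping.** Fix $t$ and write $a=a_{L-1,t}$. By definition, $\sum_kr_{k,t}(h)=\hat S_{L-1}(ah)-\langle s_t,h\rangle$. Thus, for $h\in H_t$,
$$\langle\eta-s_t,h\rangle\le\sum_kR_{k,t}+\bigl[\langle\eta,ah\rangle-\hat S_{L-1}(ah)\bigr]+\langle\eta,(1-a)h\rangle.$$

By Cauchy–Schwarz, the last term is at most $\sqrt{P(O_{L-1})}$. This has expectation at most $\varepsilon$ by (4).

For the bracket, condition as in Step 3 with $i=L-1$. The functions $-ah$ belong to a fixed family of size at most $(2N)^{1+T_{L-1}}$, and $\mathbb ET_{L-1}\le2$. Lemma 1 with $\lambda=\varepsilon$ bounds the expected maximum of the bracket by $\varepsilon+3\varepsilon$.

Now maximize over $h\in H_t$, which is closed under negation, and average over $t$. The theorem follows from (4). ∎

### A.2 Proof of Theorem 2

Every ratio in (1) is at most 1, so we may assume $\alpha<1$. Then $m\ge n/(4L)\ge b$, which gives
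$$\varepsilon\le\min\{1,\,2\sqrt{Lb/n}\},\qquad \varepsilon^{-2}\le n\le2^L,\qquad T\le2m\le n.$$
During its $T$ rounds, the algorithm sees the labels only through the estimates $s_t$. It is therefore an analyst to which Theorem 1 applies. Write
$$e_t=\max_{h\in H_t}|\langle\eta-s_t,h\rangle|,\qquad v_t=\max_{h\in H_t}\langle\eta-p_t,h\rangle.$$

**A typical iterate is good.** Projection onto a convex set containing $\eta$ does not increase the distance to $\eta$. Hence
$$\|\eta-p_{t+1}\|^2\le\|\eta-p_t\|^2-2\varepsilon\langle\eta-p_t,u_t\rangle+\varepsilon^2.$$
Summing and using $\|\eta-p_1\|\le1$ gives
$$\frac1T\sum_t\langle\eta-p_t,u_t\rangle\le\frac1{2\varepsilon T}+\frac\varepsilon2\le\varepsilon.$$
The choice of $u_t$ implies $v_t\le\langle\eta-p_t,u_t\rangle+2e_t$. By Theorem 1,
$$\mathbb E\min_tv_t\le(616L+11)\,\varepsilon.$$

**Selecting an iterate.** Let $\xi=\max_t\max_{h\in H_t}|\hat S_L(h)-\langle\eta,h\rangle|$. The fold $S_L$ is independent of all the sets $H_t$. Lemma 1 with $\lambda=\varepsilon$ gives
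$$\mathbb E\xi\le\varepsilon+\frac{\ln(2NT)}{\varepsilon m}\le(L+2)\,\varepsilon,$$
where we used $b\ge1$ and $\ln T\le L$. The selected round $t^\star$ satisfies $v_{t^\star}\le\min_tv_t+2\xi$.

**Removing the truncation.** Let $\|u\|\le1$, and let $\tilde u=u\,\mathbb 1\{|u|\le1/\varepsilon\}$. Since $|\eta-p^\star|\le1$,
$$|\langle\eta-p^\star,u-\tilde u\rangle|\le\bigl\langle|u|,\mathbb 1\{|u|>1/\varepsilon\}\bigr\rangle\le\varepsilon\|u\|^2\le\varepsilon.$$
The left side of (1) is thus at most $(618L+16)\varepsilon\le634L\varepsilon\le\alpha$.

Finally, nearest-point rounding gives $\|p^\star-f^\star\|\le d(\mathcal A,\mathcal F)$. The bound on $\operatorname{err}(f^\star)$ follows by Cauchy–Schwarz. The operation count follows from $T\le n$. ∎

### A.3 Proof of Theorem 3

**Lemma 2.** *Draw the vectors $\eta(q,\cdot)$ independently from a finitely supported law with mean $\mu$. Let $u:\mathcal X\to[-1,1]$ be computed from the $n$ labeled comparisons and independent coins. Then*
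$$\mathbb E|\langle\eta-\mu,u\rangle|\le\beta,\qquad\text{where }\beta=n/M+M^{-1/2}.$$

*Proof.* Condition on the sample and the coins. We have
$$\langle\eta-\mu,u\rangle=\frac1M\sum_q\langle\eta(q,\cdot)-\mu,\,u(q,\cdot)\rangle_w,$$
and every summand lies in $[-1,1]$. Sampled prompts contribute at most $n/M$. The remaining summands are independent and centered, so their contribution has variance at most $1/M$. ∎

**(a)** Assume $d=d(A,F)>0$, and let $\mu\in\operatorname{conv}A$ attain it. Draw $\eta$ as in Lemma 2 from a law on $A$ with mean $\mu$. Use the test $h(f)=\mu-f$. Every $f\in F^M$ has $\|h(f)\|\ge d$, so
$$\operatorname{err}(f)\ge\|h(f)\|-\frac{|\langle\eta-\mu,h(f)\rangle|}{\|h(f)\|}\ge d-\frac{|\langle\eta-\mu,h(f)\rangle|}d.$$
The expectation is at least $d-\beta/d$, which exceeds $d-\delta$ for large $M$. Some value of $\eta$ attains at least this average.

**(b)** Assume $D>0$ and take $u,v\in A$ with $\|u-v\|_w=D$. Let $\theta=\frac14\min\{1,\sqrt{M/n}\}$. For $\sigma,\tau\in\{\pm1\}^M$, define preferences and tests by
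$$\eta_\sigma(q,\cdot)=\frac{u+v}2+\theta\sigma_q\frac{u-v}2,\qquad h_\tau(q,\cdot)=\tau_q(u-v).$$
Maximizing over $\tau$ gives
$$\operatorname{err}(f)=\frac1{MD}\sum_q\bigl|\langle\eta_\sigma(q,\cdot)-f(q,\cdot),\,u-v\rangle_w\bigr|.\tag{5}$$

Each value $y=\eta_\sigma(q,z)$ is the mean of a variable in $[0,1]$ that takes the values $u(z)$ and $v(z)$ with probabilities at least $\frac14$. Comparing with the variance of that variable gives $y(1-y)\ge\frac3{16}(u(z)-v(z))^2$.

Bernoulli laws satisfy $\mathrm{KL}(y'\|y)\le(y'-y)^2/(y(1-y))$. So two sign vectors differing only at $q$ give sample laws with divergence at most $\frac nM\cdot\frac{16}3\theta^2\le\frac13$. By Pinsker's inequality, their total variation distance is below $\frac12$.

Their values of $\langle\eta_\sigma(q,\cdot),u-v\rangle_w$ differ by $\theta D^2$. The two expectations of the $q$-th summand in (5) therefore add up to at least $\theta D^2/2$. Averaging over uniform $\sigma$ gives $\mathbb E\operatorname{err}(f)\ge\theta D/4$. ∎

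### A.4 Proof of Proposition 1

**(a)** Run the algorithm on the uniform distribution over the pool, drawing the labeled comparisons from that distribution. Apply $\Pi$ and nearest-point rounding prompt by prompt. Make one change: divide each test by the least positive multiple $\nu$ of $1/n$ that is at least its pool norm.

The proof of Theorem 2 used only that the normalized tests have norm at most 1. Hence there is a variable $V$ with $\mathbb EV\le\alpha$ such that every $h=h_j(f^\star)$ satisfies
$$|\langle\eta-f^\star,h\rangle_{\rm pool}|\le(d(A,F)+V)\,(\|h\|_{\rm pool}+1/n).$$

Each update is specified by an index $j$, a sign and a value of $\nu$. Replaying the updates defines $f^\star$ on every prompt. The result is one of at most $(2Nn)^n$ judges, all fixed before the pool is drawn.

Apply Hoeffding's inequality and a union bound over these judges and the tests. With probability at least $1-1/n$, all pool values of $\langle\eta-f,h\rangle$ and $\|h\|^2$ are within $n^{-2}$ of their population values. On this event, the ratio in the statement is at most $d(A,F)+V+1/n$. Otherwise it is at most 1. Taking expectations proves the claim.

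**(b)** Let $\mathcal Z=\{0,1\}$, and let $A=F$ be the set of constant vectors. Draw an independent fair bit $B_q$ for each prompt. Set $\eta(q,\cdot)\equiv B_q$, and show $z=B_q$ with probability $\frac34$.

The test $h(q,z)=2z-1$ has norm 1. For every invariant judge,
$$\langle\eta-f,h\rangle=\frac1{2M}\sum_q|B_q-f(q)|.$$
At least $M-n$ prompts are unseen, and each of their summands has conditional expectation $\frac12$. ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1(a).** Apply Theorem 2 with $F=\operatorname{conv}A$.

**Corollary 1(b).** At each prompt, draw the human ranking independently and uniformly from the $K$ cyclic rotations of $K\succ K-1\succ\dots\succ1$. The mean satisfies $\mu(j+1,j)=1-\frac1K$ and $\mu(K,1)=\frac1K$.

Suppose that a transitive judge has $f(q,j+1,j)>\frac12$ for all $j$. Its ranking must then place each $j+1$ above $j$, which forces $f(q,K,1)\ge\frac12$. So every prompt has a comparison in $E_1\cup E_2$. The event $E$ of larger mass therefore has $P(E)\ge\frac1{K(K-1)}$.

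On $E$, the function $\mu-f$ has constant sign and absolute value at least $\frac12-\frac1K$. Choose $M$ so that $\beta\le\delta^2/(K(K-1))$. By Lemma 2 and Markov's inequality, $|\langle\eta-\mu,\mathbb 1_E\rangle|\le\delta P(E)$ with probability at least $1-\delta$. This proves the claim on average over $\eta$, and hence for some $\eta$.

**Corollary 1(c).** Given $p$, let $p'=(1-\frac1n)p+\frac1{2n}$. At each prompt, choose scores $\omega_1,\dots,\omega_K$ that minimize the average cross-entropy of
$$\rho(p)(q,i,j)=\bigl(1+e^{\omega_j-\omega_i}\bigr)^{-1}$$
against $p'$. A minimizer exists because all entries of $p'$ lie strictly between 0 and 1.

The first-order condition says that $\langle p'-\rho(p),h\rangle=0$ for every $h$ of the form $u(q,i)-u(q,j)$. Hence $|\langle p-\rho(p),h\rangle|\le\|h\|/n$ for all tests. Combining this with (1) proves the claim. ∎

**Corollary 2.** With $h=f^\star-f_0$,
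$$\|\eta-f_0\|^2-\|\eta-f^\star\|^2=\|h\|^2+2\langle\eta-f^\star,h\rangle\ge\|h\|^2-2\operatorname{err}(f^\star)\|h\|\ge-\operatorname{err}(f^\star)^2.$$
With $h=\mathbb 1\{f^\star\ge\frac12\}-\mathbb 1\{f_0\ge\frac12\}$, we have $\|h\|^2=P(C)$ and
$$\operatorname{Acc}(f^\star)-\operatorname{Acc}(f_0)=\langle2\eta-1,h\rangle=\langle|2f^\star-1|,\mathbb 1_C\rangle+2\langle\eta-f^\star,h\rangle.$$
The last term is at least $-2\operatorname{err}(f^\star)\sqrt{P(C)}$. ∎
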